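# The Least Favourable Error Distribution for the Four-Sample U Test of Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The four-sample U test compares the treatment effects in two strata. When the effects are additive and the errors share a distribution $F$, its null variance is governed by Lehmann's functional $\lambda(F)$, for which upper bounds have been known since 1964. We find the maximum of this functional. It is attained only by location-scale copies of the density that minimizes $\|f*f\|_2$ on an interval. It is determined by an explicit conformal mapping problem and equals $0.2910$ to four decimals. In this additive model, with propensity scores that are bounded away from 0 and 1 and are known or fitted by a correct logistic model, we deduce the exact minimax null variance of the adjusted U-statistic over balancing weights. In randomized experiments, and under observed confounding with known overlap weights, we show that its worst-case Pitman efficiency relative to the contrast of means lies between $0.9027$ and $0.9062$.

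*Keywords*: Autoconvolution, least favourable distribution, overlap weights, Pitman efficiency, U-statistics.

## 1 Introduction

Rank tests owe much of their popularity to guarantees that hold for all error distributions. For continuous data, the null variance of the Mann–Whitney statistic depends only on the sample sizes, and its efficiency relative to the $t$ test is at least $0.864$ (Hodges and Lehmann, 1956). Comparing treatment effects across two strata involves four samples, and the natural analogue of that statistic is no longer distribution-free.

This analogue has been used to test for interaction (Bhapkar and Gore, 1974; De Neve and Thas, 2017) and for treatment effect heterogeneity (Dai and Stern, 2020). Dai, Shen and Stern (2021), hereafter DSS, adapted it to observational studies by propensity score weighting. They estimate its variance from the outcomes and study its power by simulation. Two questions remain. How small a variance can be guaranteed by a good choice of weights? How much power can be lost relative to a comparison of means?

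Both questions lead to the functional
$$\lambda(F)=P(\epsilon_1+\epsilon_2<\epsilon_3+\epsilon_4,\ \ \epsilon_1+\epsilon_5<\epsilon_6+\epsilon_7),$$
where the $\epsilon_i$ are independent with continuous distribution $F$. Lehmann (1964) proved that $\lambda(F)\le 7/24\approx0.29167$. Its range was studied further by Mann and Pirie (1982), and the best upper bound that we know of is Spurrier's (1991), about $0.29132$. The uniform distribution gives $733/2520\approx0.29087$.

In this paper we determine the maximum of $\lambda$ and all of its maximizers. The extremal density solves an apparently unrelated problem from additive number theory, that of minimizing $\|f*f\|_2$ over densities on an interval (Green, 2001; White, 2022). Bondarenko, Ortega-Cerdà and Seip (2026) showed that the threefold convolution of this minimizer is constant on the interval. Ortega-Cerdà, Radchenko and Seip (2026) described it by conformal maps and proved its positivity.

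Our problem has no support constraint, so two further steps are needed. We prove that the threefold convolution decreases outside the interval, and we reduce the maximization of $\lambda$ to a concave problem for which this monotonicity certifies optimality. The numerical gain over Spurrier's bound is small, but no further gain is possible. Together with a second sharp inequality, the result raises the efficiency guarantee above $0.9027$ in the settings of Theorem 3. This is within $0.004$ of the best possible value.

Section 2 reviews the test and states the model. Section 3 finds the least favourable distribution. Section 4 derives the resulting limits on variance and efficiency, and Section 5 discusses open questions.

## 2 Review of the Adjusted U Test

We consider two independent strata. Stratum $s$ consists of $n_s$ independent copies of $(X,T,Y)$, where $X$ is a covariate vector and $T$ is the treatment indicator. Let $N=n_1+n_2$ and $n_s/N\to\pi_s>0$. Write $E_s$ for expectation in stratum $s$ and $e=e_s(X)$ for the propensity score. We call $\pi_s$ and the distributions of $(X,T)$ the *design*.

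A positive, twice continuously differentiable function $h=h(e)$ defines a target population and the balancing weights
$$w^t=\frac{hT}{e\,E_sh},\qquad w^c=\frac{h(1-T)}{(1-e)\,E_sh}.$$
The choice $h=e(1-e)$ gives the overlap weights of Li, Morgan and Zaslavsky (2018). With $\operatorname{sgn}0=0$, the statistic of DSS is
$$U_a=\frac12+\frac{\sum_{i,j,k,l}w^t_{1i}w^c_{1j}w^t_{2k}w^c_{2l}\operatorname{sgn}(Y_{2k}-Y_{2l}-Y_{1i}+Y_{1j})}{2\sum_{i,j,k,l}w^t_{1i}w^c_{1j}w^t_{2k}w^c_{2l}}.\tag{2.1}$$
The constants $E_sh$ cancel. When $e$ is constant within strata, $U_a$ is the unadjusted statistic.

Section 4 uses the following assumptions.

1. In stratum $s$, $Y=\mu_s+\tau_sT+\epsilon$, where $T$ and $\epsilon$ are conditionally independent given $X$.
2. The error distribution in the target population, $F(x)=E_s[hI(\epsilon\le x)]/E_sh$, is the same in both strata.
3. The propensity scores are bounded away from 0 and 1. They are either known, or estimated by maximum likelihood in correctly specified logistic models with bounded $X$ and nonsingular $E_s[XX^T]$.

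The dependence of $\epsilon$ on $X$ is unrestricted, so confounding is allowed. Assumptions 1 and 2 impose Case A of Dai and Stern (2020) on the target populations. The null hypothesis is $H_0:\tau_1=\tau_2$.

For independent copies $W_i$ of a random variable $W$, write $\Delta(W)=W_1+W_2-W_3-W_4$. For any distribution $F$, possibly discrete, and $\epsilon\sim F$, define
$$g_F(x)=\tfrac12E\operatorname{sgn}(x+\epsilon_2-\epsilon_3-\epsilon_4),\qquad V(F)=E\,g_F(\epsilon)^2 .$$
The function $g_F$ is nondecreasing and $Eg_F(\epsilon)=0$. For continuous $F$ we have $\lambda(F)=\frac14+V(F)$. If $k(\epsilon)$ is integrable, exchangeability gives
$$E[k(\epsilon)g_F(\epsilon)]=\tfrac18E[\Delta(k(\epsilon))\operatorname{sgn}\Delta(\epsilon)].\tag{2.2}$$

## 3 The Least Favourable Error Distribution

### 3.1 Notation and setup

The construction below is a version of the conformal description of Ortega-Cerdà, Radchenko and Seip (2026), specialized to exponent four. We give it in full because we need its boundary values.

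The cotangent maps the strip $0<\operatorname{Re}z<\pi/2$ conformally onto the right half-plane $\mathbb H$. Consider the curve of points $z=x+iy$ in this strip for which
$$\cot z=u-iv,\qquad u>0,\qquad v=(1+u^2/3)^{1/2}.\tag{3.1}$$
From $e^{2iz}=(\cot z+i)/(\cot z-i)$ we obtain
$$x=\frac\pi4-\frac12\arctan\frac{2u}3,\qquad \tanh2y=\frac v{2v^2-1},\qquad e^{-2y}=\frac{2u(1+4u^2/9)^{1/2}}{u^2+(v+1)^2}.$$
Thus the curve is an analytic graph $x=b(y)$, $y>0$, with $b$ increasing from $0$ to $\pi/4$. It leaves the origin at angle $\pi/6$, because $z\sim1/(u-iv)$ as $u\to\infty$. For large $y$, $b(y)$ is a convergent power series in $e^{-2y}$.

Let $\Omega=\{x+iy:x>b(|y|)\}$. By symmetry there is a conformal map $Z:\mathbb H\to\Omega$ that maps $(0,\infty)$ increasingly onto itself. It extends continuously to the boundary, with $Z(0)=0$. Away from 0 it extends analytically across the imaginary axis, with $Z'\ne0$.

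The domain $1/\Omega$ has a $C^\infty$ boundary near 0, parametrized by $r\mapsto r/\{rb(1/|r|)+i\}$. The Kellogg–Warschawski theorem states that a conformal map between Jordan domains extends smoothly, with nonzero derivative, to corresponding $C^\infty$ boundary arcs (Garnett and Marshall, 2005, Section II.4). Applying it to $1/Z(1/t)$ and rescaling $t$, we may assume that
$$Z(t)=t+O(1),\qquad Z'(t)\to1\qquad\text{as }t\to\infty\text{ in }\overline{\mathbb H}.\tag{3.2}$$

Put $\zeta=\cot Z$ and $R=(\zeta^3+3\zeta)/2$. For $y>0$ we have $\zeta(iy)=u(y)-iv(y)$ as in (3.1), and hence
$$2\operatorname{Re}R(iy)=u(u^2-3v^2+3)=0 .$$
By reflection, $R$ extends to an odd meromorphic function on $\mathbb C\setminus\{0\}$. Near 0 we have $R\sim1/(2Z^3)$ in $\overline{\mathbb H}$, and $\arg Z$ changes by $\pi/3+o(1)$ along a small right semicircle. Therefore 0 is a simple pole:
$$R(t)=a_0/t-a_1t+O(t^3),\qquad a_0>0.$$
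We define
$$V^*=a_0a_1/8.\tag{3.3}$$

### 3.2 The extremal density

Part (a) of the next lemma and the constancy in part (b) are known from the two 2026 papers cited above. We include their short proofs. The additional fact that we need is the monotonicity in part (b).

**Lemma 1.** *There are an even probability density $f$ on $[-1,1]$, with variance $\sigma_*^2$, and a constant $\kappa>0$ such that:*

*(a) $f>0$ on $(-1,1)$;*

*(b) $f_3=f*f*f$ is continuous, equals $\kappa$ on $[-1,1]$, and is strictly decreasing on $[1,3]$, so that $f_3\le\kappa$ everywhere;*

*(c) $\kappa^2\sigma_*^2=V^*$.*

*Proof.* On $\overline{\mathbb H}\setminus\{0\}$ we have $R'=-3Z'/(2\sin^4Z)$. Thus $R'$ has no zeros, and its poles other than 0 have order four. It follows that there is an entire function $\varphi$ with
$$\varphi(t)^4=-\frac{a_0}{t^2R'(t)},\qquad\varphi(0)=1.\tag{3.4}$$
This function is even and real on both axes. It has no imaginary zeros, so $\Phi(y)=\varphi(iy)>0$.

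The functions
$$H_\pm=\varphi\cdot(\zeta\pm i)=\varphi\,e^{\pm iZ}/\sin Z$$
are holomorphic in $\mathbb H$, are complex conjugates on $(0,\infty)$, and satisfy $2i\varphi=H_+-H_-$. Since $H_\pm^4=2a_0e^{\pm4iZ}/(3t^2Z')$ and $\zeta=O(|t|^{-1/3})$ near 0, (3.2) gives
$$|H_\pm(t)|\le C|t|^{-1/2}e^{\mp\operatorname{Im}t},\qquad t\in\overline{\mathbb H}\setminus\{0\}.\tag{3.5}$$
Hence $|\varphi(t)|\le C(1+|t|)^{-1/2}e^{|\operatorname{Im}t|}$ on $\mathbb C$. By the Paley–Wiener–Schwartz theorem, $\varphi$ is the Fourier transform of an even Schwartz distribution $f$ supported in $[-1,1]$.

The Fourier integrals below are understood after pairing with a real test function supported in the stated range of $x$. This pairing supplies decay faster than every power of $|t|$. In each case (3.5) shows that the exponential factors decay in the first quadrant. We may therefore rotate the ray of integration from $(0,\infty)$ to $(0,i\infty)$ and then remove the test function by Fubini's theorem.

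For $|x|<1$,
$$f(x)=\frac1\pi\operatorname{Im}\int_0^\infty H_+(t)\cos xt\,dt=\frac1\pi\int_0^\infty\Phi(y)u(y)\cosh xy\,dy>0 .$$
By (3.5) this function is $O((1-|x|)^{-1/2})$, so it is integrable. Any remaining part of $f$ is supported on $\{-1,1\}$ and has a Fourier transform tending to zero, so it vanishes. As $\varphi(0)=1$, $f$ is a probability density and (a) holds.

Since $\varphi^3$ is integrable, $f_3$ is continuous. Its distributional derivative satisfies
$$-f_3'(x)=\frac1\pi\int_0^\infty t\varphi(t)^3\sin xt\,dt.\tag{3.6}$$
Consider
$$\Psi=t\varphi^3(R+i)=\tfrac14\,tH_+^2(3H_--H_+).$$
In the first quadrant, $\Psi=O(|t|^{-1/2}e^{-\operatorname{Im}t})$. Its imaginary part on $(0,\infty)$ is $t\varphi^3$, and $\Psi(iy)$ is real. For $|x|<1$, rotation gives
$$f_3'(x)=\frac1\pi\operatorname{Im}\int_0^\infty\Psi(iy)\sinh xy\,dy=0.$$
So $f_3$ equals a constant $\kappa$ on $[-1,1]$.

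Now let $1<x<3$. For $t>0$,
$$\varphi^3\sin xt=\operatorname{Im}\Big\{\big(\varphi^3+\tfrac i8H_-^3\big)e^{ixt}-\tfrac i8H_+^3e^{-ixt}\Big\}.$$
Because $\varphi^3=\frac i8(H_+-H_-)^3$, the coefficient of $e^{ixt}$ is $O(|t|^{-3/2}e^{\operatorname{Im}t})$ in the first quadrant. The coefficient of $e^{-ixt}$ is $O(|t|^{-3/2}e^{-3\operatorname{Im}t})$. Both terms can therefore be rotated. On the positive imaginary axis, $u^2=3v^2-3$ gives
$$\operatorname{Re}(\zeta-i)^3=-6u(v+1),\qquad\operatorname{Re}(\zeta+i)^3=6u(v-1).$$
Since $t\,dt$ becomes $-y\,dy$, equation (3.6) yields
$$-f_3'(x)=\frac3{4\pi}\int_0^\infty y\,\Phi^3u\,\big\{(v+1)e^{-xy}+(v-1)e^{xy}\big\}\,dy .$$
This is positive because $u>0$ and $v>1$, which proves (b).

Finally, take a real even test function $\psi$ supported in $(-1,1)$ with integral one. Then
$$\kappa=\int f_3\psi=\frac1\pi\lim_{r\downarrow0}\operatorname{Im}\int_r^\infty\Psi(t)\hat\psi(t)\,\frac{dt}t .$$
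After rotation, the integral along the imaginary axis is real, and the quarter circle of radius $r$ contributes $i\pi a_0/2+o(1)$. Thus $\kappa=a_0/2$. Inserting $\varphi(t)=1-\sigma_*^2t^2/2+O(t^4)$ into (3.4) gives $a_1=2a_0\sigma_*^2$. This proves (c). ∎

Let $F^*$ be the distribution with density $f$. For any density $p$ on $[-1,1]$, Hölder's inequality and Plancherel's identity give
$$\kappa=\int pf_3=\frac1{2\pi}\int\hat p\,\varphi^3\le\|p*p\|_2^{1/2}\|f*f\|_2^{3/2},$$
with equality exactly when $p=f$. Thus $f$ is indeed the minimizer in Green's problem.

### 3.3 The sharp upper bound

We first turn a bound on a threefold convolution into a moment inequality.

**Lemma 2.** *Let $q$ be an even density with bounded support and $q*q*q\le B$. Let $Q_1,Q_2,\dots$ be independent with density $q$, and put*
$$A=4E|Q_1+Q_2+Q_3|-3E|\Delta(Q)|.$$
*Every $W$ with mean zero and variance $\sigma^2<\infty$ satisfies*
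$$E|\Delta(W)|\le A+4B\sigma^2,\tag{3.7}$$
*and equality requires that $W$ have density $q$. Consequently,*
$$(E|\Delta(W)|)^2\le16AB\sigma^2.\tag{3.8}$$

*Proof.* Let $\chi$ be the characteristic function of $W$. Since $\hat q$ is real and $z\mapsto|z|^4$ is strictly convex on $\mathbb C$,
$$1-|\chi|^4\le4(1-\hat q^{\,3}\operatorname{Re}\chi)-3(1-\hat q^{\,4}),$$
with equality only where $\chi=\hat q$. Integrate this using
$$E|Y|=\frac2\pi\int_0^\infty(1-E\cos tY)\,t^{-2}dt.$$
With $m(x)=E|x+Q_1+Q_2+Q_3|$, we obtain
$$E|\Delta(W)|\le4Em(W)-3E|\Delta(Q)|,$$
and equality forces $\chi=\hat q$. Now $m'(0)=0$ and $m''=2\,q*q*q\le2B$. Hence $m(x)\le m(0)+Bx^2$, which gives (3.7). Applying (3.7) to $cW$, dividing by $c$ and minimizing over $c>0$ gives (3.8). ∎

**Theorem 1.** *For every distribution $F$ on the real line, $V(F)\le V^*$. Equality holds if and only if $F$ is a location-scale copy of $F^*$. In particular, the maximum of $\lambda(F)$ over continuous distributions is $\frac14+V^*$.*

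*Proof.* By Lemma 1(b), $g_{F^*}(x)=\kappa x$ on $[-1,1]$. Hence $V(F^*)=\kappa^2\sigma_*^2=V^*$, and $V$ is invariant under changes of location and scale.

Apply Lemma 2 with $q=f$ and $B=\kappa$. Identity (2.2) with $k(x)=x$ gives $E|\Delta(Q)|=8\kappa\sigma_*^2$. Also $m(x)=m(0)+\kappa x^2$ on $[-1,1]$, so
$$E|\Delta(Q)|=Em(Q)=m(0)+\kappa\sigma_*^2.$$
Therefore $m(0)=7\kappa\sigma_*^2$ and $A=4\kappa\sigma_*^2$. For $W$ with mean zero and variance $\sigma^2>0$, applying (3.7) to $\sigma_*W/\sigma$ now gives
$$E|\Delta(W)|\le8\sigma\sqrt{V^*},\tag{3.9}$$
with equality only if $\sigma_*W/\sigma\sim F^*$.

Let $F$ be arbitrary with $V(F)>0$, and take $W=g_F(\epsilon)$. Testing a projection against itself in this way is a familiar device for threshold functions (see O'Donnell, 2014, Chapter 5). By (2.2) and (3.9),
$$V(F)=\tfrac18E[\Delta(W)\operatorname{sgn}\Delta(\epsilon)]\le\tfrac18E|\Delta(W)|\le\sqrt{V(F)\,V^*}.$$
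This proves the bound.

Suppose that equality holds. Then $W/\kappa\sim F^*$, and $\operatorname{sgn}\Delta(W)=\operatorname{sgn}\Delta(\epsilon)$ almost surely. On $J=(-\kappa,\kappa)$, define the nondecreasing, right-continuous function $G(r)=\inf\{x:g_F(x)>r\}$. There are at most countably many levels at which $g_F$ is flat, and $W$ has no atoms. Hence $\epsilon=G(W)$ almost surely.

By Lemma 1(a), the numbers
$$r_1+r_2-r_3-r_4\qquad\text{and}\qquad G(r_1)+G(r_2)-G(r_3)-G(r_4)$$
have the same sign for Lebesgue-almost every point of $J^4$. If the first vanishes and all four $r_i$ are continuity points of $G$, approaching from both sides shows that the second vanishes. The continuity requirement is removed by adding a common $\delta\downarrow0$ to the $r_i$, avoiding countably many values of $\delta$. In particular,
$$G(r_1)+G(r_2)=2G\big((r_1+r_2)/2\big)\qquad\text{on }J^2.$$
A monotone solution of this equation is affine, so $F$ is a location-scale copy of $F^*$. ∎

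No smoothness or moment condition is imposed on $F$. The bound therefore covers ordinal outcomes with ties.

### 3.4 Numerical value of the constant

**Proposition 1.** $0.040986<V^*<0.041025$.

*Proof.* By (3.9) and its equality case, $64V^*$ is the maximum of $(E|\Delta(W)|)^2/\operatorname{Var}W$. Thus any $q$ as in Lemma 2 gives
$$\frac{(E|\Delta(Q)|)^2}{64\operatorname{Var}Q}\le V^*\le\frac{AB}4.\tag{3.10}$$
Let $Q=K+\eta$, where $\eta$ is uniform on $[-\frac12,\frac12]$ and independent of $K$. Let $K$ take the values $-\frac52,-\frac32,\dots,\frac52$ with probabilities $(39,22,19,19,22,39)/160$. Then $\operatorname{Var}Q=457/120$. Table 1 gives the convolutions of $K$, with the remaining values determined by symmetry.

| $j$ | $160^3P(K_1+K_2+K_3=j+\frac12)$ | $160^4P(\Delta(K)=j)$ |
|---:|---:|---:|
| 0 | 427413 | 68355716 |
| 1 | 427276 | 62155060 |
| 2 | 427101 | 55812985 |
| 3 | 268023 | 49159664 |
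| 4 | 195157 | 41928610 |
| 5 | 143325 | 33506536 |
| 6 | 100386 | 20681878 |
| 7 | 59319 | 13798668 |
| 8 | 0 | 8925228 |
| 9 | 0 | 5220072 |
| 10 | 0 | 2313441 |

*Table 1: Exact convolution weights.*

The integer translates of the density of $\eta_1+\eta_2+\eta_3$ sum to one. We may therefore take $B=427413/160^3<0.104349$.

For half-integers $k$, $E|k+\eta_1+\eta_2+\eta_3|-|k|$ equals $1/12$ at $k=\pm\frac12$ and zero otherwise. For integers $k$, $E|k+\Delta(\eta)|-|k|$ equals $7/15$ at $0$, $1/60$ at $\pm1$, and zero otherwise. Hence
$$E|Q_1+Q_2+Q_3|=\frac{11319933+\frac12}{160^3},\qquad E|\Delta(Q)|=\frac{2071383105+\frac7{15}}{160^4}.$$
These values give $A<1.57259$ and $E|\Delta(Q)|>3.160679$. Substitution in (3.10) completes the proof. ∎

## 4 Limits on the Performance of the Adjusted U Test

### 4.1 Minimax variance and calibration

Define the design constant
$$D=\sum_{s=1}^2\frac1{\pi_sE_s[e(1-e)]}.$$
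Overlap weights are known to minimize the variance of mean contrasts under homoscedasticity (Crump et al., 2009; Li, Morgan and Zaslavsky, 2018). Combining that argument with Theorem 1 gives an exact minimax result for $U_a$.

**Theorem 2.** *Fix a design. Under Assumptions 1–3 and $H_0$, $\sqrt N(U_a-\frac12)$ converges in distribution to $\mathcal N(0,\sigma_{1,2}^2)$, where:*

*(a) for every $h$, the model in which $\epsilon\sim F^*$ is independent of $X$ has $\sigma_{1,2}^2\ge V^*D$;*

*(b) for $h=e(1-e)$, every outcome model satisfying the assumptions has $\sigma_{1,2}^2\le V^*D$.*

*Thus the worst-case null variance, minimized over $h$, is exactly $V^*D$.*

*Proof.* The expansion is the one used by DSS, written for the present model. First suppose that $e$ is known. In each stratum,
$$E_s[w^tk(\epsilon)]=E_s[w^ck(\epsilon)]=\int k\,dF$$
for bounded $k$. Divide the numerator and denominator in (2.1) by $2n_1^2n_2^2$. The denominator then tends to one in probability. Terms with $i=j$ or $k=l$ vanish. Up to a factor tending to one, the numerator is therefore a two-sample U-statistic with a bounded kernel and mean zero. Its Hájek projection gives
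$$U_a-\tfrac12=\bar\xi_2-\bar\xi_1+o_p(N^{-1/2}),\qquad\xi=(w^t-w^c)g_F(\epsilon),\tag{4.1}$$
where $\bar\xi_s$ is the average in stratum $s$. Moreover,
$$E_s\xi^2=\frac1{(E_sh)^2}E_s\left[\frac{h^2g_F(\epsilon)^2}{e(1-e)}\right].\tag{4.2}$$

If the logistic parameter $\beta_s$ is estimated, the kernel has locally bounded second derivatives in $(\beta_1,\beta_2)$. A Taylor expansion, with $E_sh$ and $g_F$ held fixed, adds $E_s[\partial_\beta\xi]^T(\hat\beta_s-\beta_s)$ to $\bar\xi_s$. Differentiating the identity $E_\beta[\xi_\beta\mid X,\epsilon]=0$ gives
$$E_s[\partial_\beta\xi]=-E_s[\xi X(T-e)].$$
By the usual expansion of $\hat\beta_s$, (4.1) then holds with $\xi$ replaced by its residual from linear projection on the score $X(T-e)$. This does not increase the variance. If $\epsilon$ is independent of $X$, it changes nothing, because
$$E_s[\xi X(T-e)]=E_s[hXg_F(\epsilon)]/E_sh=0.$$
Asymptotic normality follows from the central limit theorem.

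In case (a), (4.2) and the Cauchy–Schwarz inequality give
$$E_s\xi^2=V^*\,\frac{E_s[h^2/\{e(1-e)\}]}{(E_sh)^2}\ge\frac{V^*}{E_s[e(1-e)]}.$$
In case (b), Assumption 2 reduces (4.2) to $V(F)/E_s[e(1-e)]$, and Theorem 1 applies. Dividing by $\pi_s$ and summing proves both claims. ∎

With overlap weights, consider the test that rejects when
$$\Big|U_a-\frac12\Big|>z_{1-\alpha/2}\Big\{c\sum_{s=1}^2\frac1{\sum_i\hat e_{si}(1-\hat e_{si})}\Big\}^{1/2},\tag{4.3}$$
where $\hat e$ is the known or fitted score. By Theorem 2, its limiting null rejection probability is at most $\alpha$ in every model satisfying Assumptions 1–3 **if and only if $c\ge V^*$**. In particular, $c=0.041025$ is valid, and no variance needs to be estimated from the outcomes.

For example, the randomized employment comparison in DSS has cell sizes $106,161,79,99$ and statistic $0.554$. If the common error model is accepted, (4.3) gives a standard error of $0.0397$ and a p-value of about $0.17$. DSS report $0.181$ with their estimated variance.

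### 4.2 Worst-case efficiency

For two strata, the likelihood ratio test of Gail and Simon (1985) is based on the standardized difference of two effect estimates. We take these estimates to be differences of weighted means, with the same weights as $U_a$. Each test is standardized by its own asymptotic null variance.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and that $F$ has finite variance $\sigma_F^2$ and a density $p$ with $\gamma_F=\|p*p\|_2^2<\infty$. Suppose also that either*

*(i) $\epsilon$ is independent of $X$, as in a randomized experiment analysed without covariates; or*

*(ii) overlap weights are used with known propensity scores.*

*Then the Pitman efficiency of the U test relative to the test based on means is $\operatorname{ARE}(F)=\sigma_F^2\gamma_F^2/V(F)$, and*
$$0.9027<\frac1{27V^*}\le\inf_F\operatorname{ARE}(F)\le\frac{280}{309}<0.9062.$$
*The value $280/309$ is the efficiency for uniform errors.*

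*Proof.* The variable $\Delta(\epsilon)$ has a continuous density whose value at zero is $\gamma_F$. Under $\tau_2-\tau_1=\delta/\sqrt N$, the kernel in the preceding proof converges in $L^2$ to its null version, and its mean is $\delta\gamma_F/\sqrt N+o(N^{-1/2})$. So the limit in Theorem 2 is shifted by $\delta\gamma_F$.

The limit of the mean contrast is shifted by $\delta$, and its expansion is (4.1) with $g_F(\epsilon)$ replaced by $\epsilon-\int x\,dF$. Under (i) or (ii), (4.2) shows that the two variances have ratio $V(F)/\sigma_F^2$. This ratio is positive by (2.2) with $k(x)=x$. The efficiency formula follows.

Next we show that
$$\sigma_F^2\gamma_F^2\ge1/27.\tag{4.4}$$
We adapt the comparison with a parabola used by Hodges and Lehmann (1956). By invariance, assume that $F$ has mean zero and variance $1/12$. Let $q$ be the uniform density on $[-\frac12,\frac12]$, for which $\|q*q\|_2^2=2/3$. Its threefold convolution is
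$$q_3(x)=\begin{cases}\frac34-x^2,&|x|\le\frac12,\\[2pt] \frac34-x^2+\frac32(|x|-\frac12)^2,&\frac12\le|x|\le\frac32,\\[2pt] 0,&|x|\ge\frac32.\end{cases}$$
Thus $q_3(x)\ge\frac34-x^2$ everywhere. Hölder's inequality gives
$$\frac23\le\int pq_3=\frac1{2\pi}\int\hat p\,\hat q^{\,3}\le\gamma_F^{1/4}\Big(\frac23\Big)^{3/4}.$$
Hence $\gamma_F\ge2/3$, which proves (4.4). Theorem 1 and Proposition 1 now give the lower bound.

For $p=q$, equality holds in (4.4), and $g_F(x)=3x/4-x^3/3$ on the support. Therefore $V(F)=103/2520$ and $\operatorname{ARE}(F)=280/309$. ∎

For comparison, the Hodges–Lehmann inequality applied to $\epsilon_1-\epsilon_2$ gives $\sigma_F^2\gamma_F^2\ge0.036$. This yields an efficiency guarantee of $0.864$ with Lehmann's bound, and about $0.871$ with Spurrier's.

Conditions (i) and (ii) cannot simply be dropped. Take $e\equiv\frac12$, uniform errors and $X=(1,\epsilon)^T$, and fit the propensity score. The influence function of the mean contrast then lies in the span of the logistic score. That of $U_a$ does not, because $g_F$ is cubic. The relative efficiency is zero.

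## 5 Discussion

We have found the maximum of Lehmann's functional and shown that it fixes the minimax null variance of the adjusted U test in the additive model with a common error distribution. The extremal distribution has a simple statistical meaning. Its projection $g_{F^*}$ is linear on its support, so $U_a-\frac12$ is equivalent to a multiple of the mean contrast to first order. It thus plays the role for four samples that the uniform distribution plays for two.

Three questions remain open. First, Theorem 3 places the worst-case efficiency in an interval of length less than $0.004$, but does not determine it exactly. Second, our bounds do not cover cells whose error distributions have different shapes. Third, higher-order interactions lead to contrasts of $2m$ samples. For $m>2$, our method would require the corresponding $(2m-1)$-fold convolution to be bounded by its central value, which we have not proved.
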